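# CONNECTEDNESS AND HOMOTOPY TYPE OF THE SET OF STRICTLY DOMINATING POINTS

Claude

*Autonomous unpublished manuscript*

**CONTENTS**

**RÉSUMÉ**

Soit $X\subset\mathbb R^n$ un convexe compact et soit $SD$ l'ensemble des points strictement dominants de $X+\mathbb R^n_+$ pour l'ordre naturel. Si $n\le3$ et si l'ensemble de Pareto est fermé, $SD$ est contractile. Pour $n\ge4$, tout compact non vide de $\mathbb R^{n-3}$ a le type d'homotopie de $SD$ pour un $X$ convenable. Si $X$ est strictement convexe, les groupes d'homotopie de $SD$ sont triviaux en degré $\ge1$, et tout point partiellement dominant admet un plus grand minorant strictement dominant.

**ABSTRACT**

Can a reference point be moved from the ideal point to the Pareto set through strictly dominating points only? We study this question for a compact convex attainable set $X\subset\mathbb R^n$ with the natural order, where $SD$ denotes the set of strictly dominating points of $X+\mathbb R^n_+$. If $n\le3$ and the Pareto set is closed, then $SD$ is contractible and the answer is positive. For $n=4$ it can be negative even for a tetrahedron. More generally, for $n\ge4$ every nonempty compact set $K\subset\mathbb R^{n-3}$ has the homotopy type of $SD$ for some $X$, which can be taken to be a polytope if $K$ is a polyhedron. For strictly convex $X$, by contrast, the homotopy groups of $SD$ in positive degrees vanish, and below every partly dominating point there is a greatest strictly dominating one.

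## 1. Introduction.

In an interactive reference point procedure, the decision-maker moves a point through the criteria space and is shown a nearest attainable outcome. This outcome need not be nondominated. To guarantee that it is, Skulimowski (1987) introduced *strictly dominating points*: those $y$ for which the constraint $x\ge y$ creates no new nondominated outcomes.

The ideal point is strictly dominating, and so is every nondominated point. It is therefore natural to ask whether, in a convex problem, one can pass continuously from the former to the latter without losing the guarantee. More generally, what shapes can the set $SD$ of strictly dominating points have?

Earlier results suggest that the shape should be simple. The Pareto set of a convex problem is connected under mild assumptions (Naccache (1978)) and contractible under suitable closedness assumptions (Peleg (1972), Luc (1985)). For a recent connectedness theorem on weakly efficient solutions see Hieu (2026). For two criteria, Skulimowski proved that in a convex problem all partly dominating points are strictly dominating, and he noted that $SD$ is connected whenever the Pareto set is. He showed that the first statement fails for three criteria, and left the description of $SD$ in higher dimensions open. We know of no result on its connectedness beyond the plane.

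For compact convex attainable sets with the natural order, we will prove the following.

- For three criteria, $SD$ has an explicit description, and it is contractible if the Pareto set is closed (Thm. 3.1).
- For $n\ge4$ criteria, $SD$ can have the homotopy type of any nonempty compact subset of $\mathbb R^{n-3}$, even with a closed Pareto set. Polytopes suffice to obtain all compact polyhedra in $\mathbb R^{n-3}$ (Thm. 4.1).
- For *tie-free* problems, which include the strictly convex ones, $SD$ may be disconnected, but its homotopy groups in positive degrees vanish. Moreover, below each partly dominating point there is a greatest strictly dominating one (Thm. 3.2).

## 2. Basic notions and properties.

Throughout, $N=\{1,\dots,n\}$, $\Theta=\mathbb R^n_+$, the criteria are minimized, and $X\subset\mathbb R^n$ is nonempty, compact and convex. We write $x<y$ if the inequality is strict in every coordinate. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, $x^+=x\vee0$ and $x^-=(-x)^+$. The projection of $x$ on the coordinates in $S\subset N$ is $x_S$, and $e_i$ is the $i$-th unit vector.

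Let $A=X+\Theta$. The sets $X$ and $A$ have the same set $P$ of minimal points, and every point of $A$ lies above a point of $P$. The *ideal point* $x^*$ is the coordinatewise infimum of $X$. The set of *partly dominating points* is $PD=P-\Theta$. It is star-shaped with respect to $x^*$ and disjoint from $\operatorname{int}A$.

**Definition 2.1** (Skulimowski (1987)). A point $y$ is *strictly dominating* for $A$ if every minimal point of $A\cap(y+\Theta)$ belongs to $P$. The set of these points will be denoted by $SD$.

In Skulimowski's notation this is $SD(X+\Theta,\Theta)$, the set that occurs in his Corollaries 4.1 and 4.2. Directly from the definition,

$$(x^*-\Theta)\cup P\subset SD\subset PD,\qquad SD\cap A=P. \tag{1}$$

The next proposition, which is in the spirit of Gearhart (1979), explains what $SD$ means for distance scalarization.

**Proposition 2.1.** Let $P$ be closed. Then $y\in SD$ iff, for all weights $w>0$, the point of $A$ nearest to $y$ in the norm $(\sum w_ix_i^2)^{1/2}$ belongs to $P$.

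Proof: If $z$ is the nearest point, then $z\vee y\in A$ is at least as near, so $z\ge y$. Clearly $z$ is then minimal in $A\cap(y+\Theta)$. This proves necessity.

For the converse we use the theorem of Arrow, Barankin and Blackwell (1953): in a compact convex set, the minimizers of linear functionals with positive coefficients are dense among the minimal points. Let $y\notin SD$, and apply this theorem to $A\cap(y+\Theta)$ truncated at an upper bound of $X\cup\{y\}$. Since $P$ is closed, we obtain $c>0$ and a point $y+v\notin P$ minimizing $c\cdot x$ on $A\cap(y+\Theta)$.

Put $w_i=c_i/v_i$ if $v_i>0$, and $w_i=\nu$ otherwise. The nearest point $y+v^\nu$ satisfies $\sum w_i(v_i^\nu)^2\le c\cdot v$. Any limit point $\bar v$ of $v^\nu$ as $\nu\to\infty$ vanishes where $v$ does, and $c\cdot\bar v\ge c\cdot v$. Hence

$$\sum_{v_i>0}w_i(\bar v_i-v_i)^2\le 2c\cdot v-2c\cdot\bar v\le0 .$$

Thus $v^\nu\to v$, and $y+v^\nu\notin P$ for large $\nu$. q.e.d.

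We will describe $SD$ through points that are efficient for a part of the criteria. Such points have been used for other purposes by Lowe, Thisse, Ward and Wendell (1984) and by Ehrgott and Tenfelde-Podehl (2003).

**Definition 2.2.** For $\emptyset\ne S\subsetneq N$, let $E_S$ be the set of those $p\in P$ for which $p_S$ is minimal in the projection $A_S$. Put

$$B_S=\{y:\ y_S\le p_S\ \text{ and }\ y_{N\setminus S}>p_{N\setminus S}\ \text{ for some }p\in E_S\},$$

and let $L=\mathbb R^n\setminus\bigcup_SB_S$.

**Lemma 2.1.** The set $L$ is the disjoint union of $SD$ and $\operatorname{int}A$.

Proof: The two sets are disjoint by (1). Let $y\in B_S$, with $p$ as in Def. 2.2. The minimality of $p_S$ excludes $y\in\operatorname{int}A$. It also shows that $(p_S,y_{N\setminus S})$ is minimal in $A\cap(y+\Theta)$. Since this point is dominated by $p$, we have $y\notin SD$.

Conversely, let $y\notin SD\cup\operatorname{int}A$, and let $z\notin P$ be minimal in $A\cap(y+\Theta)$. The set

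$$T=\{i:\ z-\delta e_i\in A\text{ for some }\delta>0\}$$

is nonempty, and $z_T=y_T$ by the minimality of $z$. By convexity, $z'=z-\delta\sum_{i\in T}e_i\in A$ for some $\delta>0$. If $T=N$, then $y=z\in\operatorname{int}A$, so $S=N\setminus T$ is nonempty.

Suppose that $q\in A$, $q_S\le z_S$ and $q_j<z_j$ for some $j\in S$. For small $t>0$, the point $(1-t)z'+tq\in A$ is $\le z$, with strict inequality in coordinate $j$. This gives $j\in T$, a contradiction. Hence $z_S$ is minimal in $A_S$. Any $p\in P$ with $p\le z'$ therefore lies in $E_S$ and shows that $y\in B_S$. q.e.d.

**Remark 2.1.** The sets $B_{\{i\}}$ do not meet $PD$. Indeed, if $y\in B_{\{i\}}$ and $y\le q\in P$, then the point $p$ of Def. 2.2 dominates $q$. For $n\le2$ we thus recover Skulimowski's equality $SD=PD$.

The following lemma adapts the retraction technique used for Pareto sets by Peleg (1972).

**Lemma 2.2.** There is a continuous retraction $\rho:L\to SD$.

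Proof: For $y\in A$, let $\rho(y)$ be the point of $A\cap(y-\Theta)$ nearest to $x^*$ in the Euclidean norm. It belongs to $P$, and $\rho(y)=y$ for $y\in P$.

Let $y^\nu\to y$ in $A$, and let $q$ be a limit point of the bounded sequence $\rho(y^\nu)$. Then $q\in A\cap(y-\Theta)$. If $y\in P$, this gives $q=y$. If $y\in\operatorname{int}A$, choose $a\in A$ with $a<y$. For $0<t\le1$, the point $a^t=(1-t)\rho(y)+ta$ lies below $y^\nu$ for large $\nu$, so $\|q-x^*\|\le\|a^t-x^*\|$. Letting $t\to0$ gives $q=\rho(y)$.

Thus $\rho$ is continuous on $L\cap A=P\cup\operatorname{int}A$. This set and $SD=L\setminus\operatorname{int}A$ are closed in $L$ and meet in $P$. We may therefore extend $\rho$ by the identity on $SD$. q.e.d.

## 3. Strict dominance in tricriteria and tie-free problems.

For $n=3$ and $k\in N$, define

$$h_k(y)=\inf\{p_k:\ p\in E_{N\setminus\{k\}},\ p_i\ge y_i\text{ for }i\ne k\}, \tag{2}$$

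with $\inf\emptyset=+\infty$. The function $h_k$ is nondecreasing and independent of $y_k$. It is obtained from the efficient curve of one bicriteria subproblem.

**Theorem 3.1.** Let $n=3$, and put $r(y)=y\wedge h(y)$ for $y\in PD$.

a) $SD=\{y\in PD:\ y\le h(y)\}$.

b) The point $r(y)$ is the greatest element of $SD\cap(y-\Theta)$. It differs from $y$ in at most one coordinate.

c) If $P$ is closed, then $r$ is continuous and $SD$ is contractible.

Proof: Since $y\in B_{N\setminus\{k\}}$ iff $y_k>h_k(y)$, part a) follows from Lemma 2.1 and Remark 2.1.

Write $x_{12}=(x_1,x_2)$. The set $\Gamma$ of minimal points of the compact convex planar set $X_{12}$ is the graph of a continuous, strictly decreasing function $\beta$ on an interval $[a,b]$, possibly with $a=b$. A minimizer of $x_3$ on the compact set $\{x\in X:x_{12}\in\Gamma,\ x_{12}\ge y_{12}\}$ is nondominated. Hence the infimum in (2) is attained whenever it is finite.

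b) Suppose that $r(y)\ne y$, say $y_3>h_3(y)=p_3$, where $p\in E_{\{1,2\}}$ and $p_{12}\ge y_{12}$. Put $y'=(y_1,y_2,p_3)$.

If $h_1(y')<y_1$, there is $q\in E_{\{2,3\}}$ with $q_1<p_1$ and $q_3\ge p_3$. As $p\in E_{\{1,2\}}$, we must have $q_2>p_2$. But then $(p_2,p_3)$ dominates $(q_2,q_3)$, which is impossible. So $y_1\le h_1(y')\le h_1(y)$, and likewise for the second coordinate.

It follows that $r(y)=y'\in SD$. Finally, if $x\in SD$ and $x\le y$, then $x\le h(x)\le h(y)$, so $x\le r(y)$.

c) The set $E_{\{1,2\}}=\{p\in P:p_{12}\in\Gamma\}$ is now compact and projects bijectively onto $\Gamma$. It is therefore the graph of a continuous function on $\Gamma$.

Let $D=\Gamma-\mathbb R^2_+$. For $y_{12}\in D$, the value $h_3(y)$ is the minimum of this function on the arc of $\Gamma$ over the interval

$$[\,\max(y_1,a),\ \beta^{-1}(\max(y_2,\beta(b)))\,].$$

Hence $r_3$ is continuous on the relatively closed set $\{y\in PD:y_{12}\in D\}$. It suffices to show that $r_3(y)=y_3$ on the relatively closed set $\{y\in PD:y_{12}\notin\operatorname{int}D\}$.

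Suppose that $y\le q\in P$ and $y_3>h_3(y)=p_3$, with $p$ as in b). Since $p_3<q_3$ and $p$ does not dominate $q$, we have $q_1<p_1$ or $q_2<p_2$. By symmetry assume the former. Then $a<p_1$ and $y_1<p_1$, so the points of $\Gamma$ just to the left of $p_{12}$ are $>y_{12}$. Thus $y_{12}\in\operatorname{int}D$, as required.

The same argument applies to $r_1$ and $r_2$. Hence $SD$ is a retract of the star-shaped set $PD$, and so it is contractible. q.e.d.

For more criteria, the greatest element in b) still exists if efficient compromises among some of the criteria determine the others.

**Definition 3.1.** The set $X$ will be called *tie-free* if $p\mapsto p_S$ is injective on $E_S$ for every $\emptyset\ne S\subsetneq N$.

This holds whenever the midpoint of any two distinct points of $P$ lies in $\operatorname{int}A$. In particular, it holds for strictly convex bodies, and for problems with continuous strictly convex objectives on a compact convex decision set.

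**Theorem 3.2.** Let $X\subset\mathbb R^n$ be tie-free.

a) A point $y$ belongs to $SD$ iff $y\notin\operatorname{int}A$ and

$$y_S\le p_S\ \Longrightarrow\ y\le p\qquad\text{for all }\emptyset\ne S\subsetneq N,\ p\in E_S. \tag{3}$$

b) For every $y\notin\operatorname{int}A$, and in particular for every $y\in PD$, the set $SD\cap(y-\Theta)$ has a greatest element.

c) The group $\pi_j(SD,y)$ is trivial for all $j\ge1$ and $y\in SD$.

Proof: a) By Lemma 2.1 it suffices to show that (3) defines $L$. Every point of a set $B_S$ violates (3). Conversely, suppose that $y$ violates (3) for $S$ and $p$, and put $T=\{i:y_i\le p_i\}$, so that $S\subset T\ne N$. If $q\in P$ and $q_T\le p_T$, then $q_S=p_S$, whence $q\in E_S$ and $q=p$. Thus $p\in E_T$ and $y\in B_T$.

b) The set in question contains $y\wedge x^*$. Its supremum satisfies (3), because each implication in (3) is preserved by suprema. The supremum is $\le y$, so it lies outside $\operatorname{int}A$.

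c) By (3), the set $L$ is closed under $\vee$. We repeat the classical argument for topological semilattices (cf. Brown (1965)). Let $\Pi=\pi_j(L,y)$, written multiplicatively. The operation $\vee$ induces a homomorphism $\mu:\Pi\times\Pi\to\Pi$. Put $\lambda(\alpha)=\mu(\alpha,1)=\mu(1,\alpha)$.

Idempotence of $\vee$ gives $\alpha=\mu(\alpha,\alpha)=\lambda(\alpha)^2$, and associativity gives $\lambda\circ\lambda=\lambda$. Applying the first identity to $\lambda(\alpha)$ yields $\lambda(\alpha)=\lambda(\alpha)^2$. Hence $\lambda(\alpha)=1$ and $\alpha=1$. By Lemma 2.2, $\pi_j(SD,y)$ embeds in $\Pi$. q.e.d.

**Remark 3.1.** The implications (3) are a continuous counterpart of Horn clauses. The contrast between Thm. 3.2 c) and Thm. 4.1 below resembles the one found for Boolean formulas by Schnider and Weber (2023).

**Example 3.1.** Part b) may fail for $n=4$ if $X$ is not tie-free. Let $X$ be the triangle with vertices $(1,0,0,1)$, $(1,0,1,0)$ and $(0,1,1,1)$. Then $P=X$, since $2x_1+x_2+x_3+x_4$ is constant on $X$.

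Every point of $A$ above $(0,0,0,1)$ lies above some $(s,1-s,1-s,1)\in X$. Hence $(0,0,0,1)\in SD$, and by symmetry $(0,0,1,0)\in SD$. Their supremum $(0,0,1,1)$ is partly dominating. However, it belongs to $B_{\{1,2\}}$, as $p=(1,0,\frac12,\frac12)$ shows.

## 4. The set of strictly dominating points for four or more criteria.

We first answer the opening question in the negative.

**Example 4.1.** Let $X\subset\mathbb R^4$ be the tetrahedron with vertices

$$q^1=(-1,0,14,7),\quad q^2=(7,-1,0,14),\quad q^3=(14,7,-1,0),\quad q^4=(0,14,7,-1).$$

The functional $6x_2+x_3+3x_4$ takes the values $35,36,41,88$ at these points. Its unique minimizer on $X$ is $q^1$, so $q^1\in E_{\{2,3,4\}}$. By cyclic symmetry, $q^k\in E_{N\setminus\{k\}}$ for every $k$.

If $\max_iy_i=y_k=-\frac12$, then $q^k$ shows that $y\in B_{N\setminus\{k\}}$. Thus the function $\max_iy_i$ omits the value $-\frac12$ on $SD$. It equals $-1$ at the ideal point, and it is at least $5$ on $X$, where the coordinates sum to $20$. Consequently, *no path in $SD$ joins the ideal point to the Pareto set.*

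The same conclusion holds for every compact convex set sufficiently close to $X$ in the Hausdorff distance, since the minimizers of the four functionals remain close to the $q^k$. In particular, it holds for some smooth strictly convex bodies.

The cyclic pattern of this example leads to our main result. By a compact polyhedron we mean a finite union of convex polytopes.

**Theorem 4.1.** Let $n\ge4$, and let $K\subset\mathbb R^{n-3}$ be nonempty and compact. There is a compact convex set $X\subset\mathbb R^n$, with $P$ closed, such that an affine copy of $K$ is a strong deformation retract of $SD$. The set $X$ can be chosen to be a polytope if $K$ is a polyhedron, and tie-free if $n=4$.

**Corollary 4.1.**

a) The set $SD$ is connected for all compact convex $X\subset\mathbb R^n$ with closed Pareto set iff $n\le3$.

b) For $n=4$, the set $SD$ can have any positive finite number of components for a polytope, and uncountably many for a compact convex set.

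c) Every nonempty finite simplicial complex of dimension $q$ has the homotopy type of $SD$ for a linear problem with $2q+4$ criteria. Every finitely presented group is the fundamental group of $SD$ for a linear problem with eight criteria.

Indeed, for a) and b) combine Remark 2.1 and Thm. 3.1 with Thm. 4.1, applied to a finite set or a Cantor set. For c), embed the complex in $\mathbb R^{2q+1}$, and use a two-dimensional presentation complex for the group.

### 4.1. Construction of the attainable set.

If $K$ is a single point, we take for $X$ a single point. Assume from now on that it is not. Put $d=n-4$, and write the points of $\mathbb R^{n-3}$ as $(t,\xi)$ with $\xi\in\mathbb R^d$. Let $\mathbf 1=(1,\dots,1)$, $\sigma(\xi)=\sum_j\xi_j$ and $\Omega=(0,1)\times(0,2)^d$.

**Lemma 4.1.** After an invertible affine change of coordinates, $K\subset[0,1]^{1+d}$ and there are functions $f,g:\mathbb R^{1+d}\to\mathbb R$ such that:

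(i) $f$ is nonnegative, 1-Lipschitz in each variable, and zero outside $\Omega$;

(ii) $g$ is Lipschitz, $g(0)=0$, and both $g$ and $g-f$ are convex;

(iii) $K$ is a strong deformation retract of $Z=\{(t,\xi):\xi\le\mathbf 1,\ f(t,\xi)=0\}$.

If $K$ is a polyhedron, then $f$ and $g$ can be taken piecewise linear.

Proof: We will choose $f$ with zero set $C=K\cup(\mathbb R^{1+d}\setminus\Omega)$.

If $d=0$, arrange that $\min K=0$ and $\max K=1$. Then $Z$ is $K$ with two rays attached, which gives (iii).

If $d\ge1$, let $v_0$ be a point of $K$ of largest Euclidean norm. It is the unique minimizer on $K$ of a nonzero linear functional. We may therefore arrange that $K\subset(0,1)\times[0,1)\times(0,1)^{d-1}$, and that $v_0$ is the only point of $K$ with $\xi_1=0$. The closed set $Z\setminus\Omega$ then meets $K$ only in $v_0$, and it is preserved by decreasing $\xi_1$. Deform it by moving $\xi_1$ to $\min(\xi_1,0)$, and then contract the convex set $\{\xi\le\mathbf 1,\ \xi_1\le0\}$ to $v_0$. This gives (iii).

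For general $K$, let $f$ be the square of the Euclidean distance to $C$. This distance is at most $\frac12$, so (i) holds. As observed by Asplund (1973), the function

$$\|v\|^2-f(v)=\sup_{c\in C}\,(2v\cdot c-\|c\|^2)$$

is convex. Take $b$ with $\bar\Omega\subset\{\|v\|<b\}$. Put $g(v)=\|v\|^2$ for $\|v\|\le b$, and $g(v)=2b\|v\|-b^2$ otherwise. Then $g-f$ is locally convex everywhere, and (ii) follows.

If $K$ is a polyhedron, then $C$ is a finite union of convex polyhedra $C_i$. Let $f_i$ be the $\ell_1$-distance to $C_i$. Take $f=\min_if_i$ and $g=\sum_i(f_i-f_i(0))$. Up to a constant, $g-f=\max_j\sum_{i\ne j}f_i$, which is convex. q.e.d.

Write the points of $\mathbb R^n$ as $x=(x_1,x_2,x_3,x_4,\xi)$. The indices $k,l$ will run through $\{1,2,3,4\}$ cyclically. Define

$$\varphi_1(x)=x_2^++\sigma(\xi^+)-f(x_2,\xi),\quad \varphi_2(x)=x_3^+-\sigma(\xi),\quad \varphi_3(x)=x_4^+,\quad \varphi_4(x)=x_1^+ . \tag{4}$$

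By (i), $f(t,\xi)=f(t^+,\xi^+)\le t^+$, and $\varphi_1$ is nonnegative and nondecreasing.

For $x>0$, the four inequalities $x_k\le\varphi_k(x)$ add up to $f(x_2,\xi)\le0$. We will build $X$ so that these inequalities describe $SD$ in a region containing a copy of $K$.

Let $R=100n^2$, $M=3R$ and $u=(M,M,M,M,\mathbf 1)$. Define $p^k,w^k\in\mathbb R^n$ by

$$(p^k_k,p^k_{k+1},p^k_{k+2},p^k_{k+3})=(0,0,2R,R),\qquad (w^k_k,w^k_{k+1},w^k_{k+2},w^k_{k+3})=(0,6,1,3).$$

The $\xi$-part of $p^k$ is $0$. The $\xi$-part of $w^k$ is $\mathbf 1$ for $k\ne2$, and $0$ for $k=2$. The support $S_k$ of $w^k$ is thus $N\setminus\{k\}$ for $k\ne2$, while $S_2=\{1,3,4\}$. The values of $w^1$ at $p^1,\dots,p^4$ are $5R,6R,6R,13R$, so by symmetry

$$w^l\cdot(p^k-p^l)\ge R\qquad(k\ne l). \tag{5}$$

Put

$$\tau_k(x)=\varphi_k(x)+2M\sum_{i\le4,\ i\ne k}(x_i-p^k_i-n)^+ . \tag{6}$$

These functions have the following properties.

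(T1) The function $\tau_k$ is independent of $x_k$ and nondecreasing in the variables of $S_k$. The function $\tau_k(x)-x_k$ is strictly decreasing in each variable outside $S_k$.

(T2) The value $\tau_k(x)$ does not change when $x_i$ is replaced by $\max(x_i,p_i^k)$ for all $i\in S_k$.

(T3) If $\xi\le\mathbf 1$ and $\tau_k(x)<M$, then $x_i<p_i^k+n+1$ for all $i\in N\setminus\{k\}$.

The first two are read off from (4) and (6). The third follows from $\varphi_k\ge-d\ge-M$.

Let $g_1(x)=g(x_2,\xi)$, and let $g_k=0$ for $k\ne1$. For $\varepsilon>0$ put

$$G_k(x)=w^k\cdot(x-p^k)-\varepsilon g_k(x),\qquad Q_k(x)=G_k(x)-\varepsilon\,(\tau_k(x)-x_k)^+,$$

$$X=\{x\le u:\ Q_k(x)\ge0,\ k=1,\dots,4\}. \tag{7}$$

The functions $g_k$ and $\tau_k+g_k$ are convex by (ii). Hence

$$Q_k(x)=w^k\cdot(x-p^k)-\varepsilon\max\{g_k(x),\ \tau_k(x)+g_k(x)-x_k\}$$

is concave. The function $G_k$ depends only on the variables of $S_k$, and $G_k(p^k)=0$.

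Since $g_k$ and $\tau_k$ are Lipschitz, the following statements hold for all sufficiently small $\varepsilon$.

- The difference quotients of $G_k$ in each variable of $S_k$ lie in $[\frac12,7]$.
- The function $Q_k$ is strictly increasing in the variables of $S_k$ and nondecreasing in the others.
- We have $Q_k(u)>0$.

Thus $X$ is nonempty, compact and convex, and it is a polytope if $f$ and $g$ are piecewise linear. Moreover,

$$A=\{x:\ x\wedge u\in X\}. \tag{8}$$

In particular, a point of $X$ at which all $Q_k$ are positive lies in $\operatorname{int}A$.

**Lemma 4.2.** For sufficiently small $\varepsilon$ the following holds: if $x\le u$, $x_k>\tau_k(x)$ and $G_k(x)\ge0$, then $Q_l(x)>0$ for all $l\ne k$.

Proof: Let $v=x-p^k$. By (T3), $v_i<n+1$ for $i\ne k$. From

$$0\le G_k(x)\le7\sum_{i\in S_k}v_i^+-\tfrac12\sum_{i\in S_k}v_i^-$$

we get $\sum_{i\in S_k}v_i^-\le14n^2$. The coordinates in $S_k$ therefore contribute at least $-84n^2$ to $w^l\cdot v$.

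If $k\ne2$, the only remaining coordinate is $v_k=x_k>\varphi_k(x)\ge0$. If $k=2$, then $x_2>-\sigma(\xi)\ge-d$ and $1\le w^l_2\le6$. In that case the remaining coordinates contribute

$$w_2^lx_2+\sigma(\xi)\ge(w^l_2-1)x_2\ge-5d .$$

In both cases (5) gives

$$w^l\cdot(x-p^l)\ge R-84n^2-5d\ge1\qquad(l\ne k).$$

Together with $x\le u$, these three inequalities confine $x$ to a compact set independent of $\varepsilon$, since the three supports $S_l$ cover $N$. On this set $Q_l(x)$ converges uniformly to $w^l\cdot(x-p^l)$ as $\varepsilon\to0$. q.e.d.

Fix such an $\varepsilon$. We can now determine $SD$ exactly.

**Lemma 4.3.** For the set (7),

$$SD=\{y\le u:\ y_k\le\tau_k(y),\ k=1,\dots,4\}\setminus\operatorname{int}A. \tag{9}$$

Moreover, $P$ is closed, and $X$ is tie-free if $n=4$.

Proof: Let $y\in SD$. By (1), $y\le u$ and $y\notin\operatorname{int}A$. Suppose that $y_k>\tau_k(y)$.

Obtain $\bar y$ from $y$ by the replacement in (T2), so that $\bar y\le u$ and $G_k(\bar y)\ge0$. Let $z$ be the first point of the segment $[y,\bar y]$ at which $G_k\ge0$. Then $z_k>\tau_k(z)$, so $Q_k=G_k$ near $z$. By Lemma 4.2, both $z$ and $z-\delta e_k$ belong to $X$ for small $\delta>0$. Hence $z\notin P$.

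On the other hand, $z$ is minimal in $A\cap(y+\Theta)$. This is clear if $z=y$. Otherwise $G_k(z)=0$, and $z$ exceeds $y$ only in coordinates of $S_k$. Lowering any of these makes $G_k$, and hence $Q_k$, negative. We have contradicted $y\in SD$.

Conversely, let $y$ belong to the right-hand side of (9), and let $z$ be minimal in $A\cap(y+\Theta)$. By (8), $z\in X$. If all $Q_k(z)$ were positive, then $z\in\operatorname{int}A$, and minimality would force $z=y$, which is excluded. So $Q_k(z)=0$ for some $k$.

Suppose that $z_k>\tau_k(z)$. By Lemma 4.2, each coordinate of $z$ outside $S_k$ can be lowered slightly within $X$. These coordinates must then equal those of $y$. By (T1),

$$y_k=z_k>\tau_k(z)\ge\tau_k(y),$$

a contradiction. Hence $z_k\le\tau_k(z)$. Now (T1) shows that lowering a coordinate outside $S_k$ makes $Q_k$ negative, and so does lowering a coordinate in $S_k$. Thus $z\in P$, and (9) is proved.

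Taking $y=z\in P$ in this argument, we see that $P$ is the union over $k$ of the closed sets $\{z\in X:Q_k(z)=0,\ z_k\le\tau_k(z)\}$.

Finally, let $n=4$, and let $p,q\in E_S$ with $p_S=q_S$. The point $z=p\vee q\in X$ is not in $\operatorname{int}A$, because $z_S$ is minimal in $A_S$. So $Q_k(z)=0$ for some $k$. Strict monotonicity gives $p=z=q$ on $S_k=N\setminus\{k\}$. Then $p$ and $q$ are comparable, and hence equal. q.e.d.

### 4.2. Deformation onto the prescribed compact set.

Proof of Thm. 4.1: It is convenient to work in the larger set

$$\Lambda=\{y=(y_1,\dots,y_4,\xi):\ \xi\le\mathbf 1,\ y_k\le\tau_k(y),\ k=1,\dots,4\}.$$

*Step 1. The set $SD$ is a retract of $\Lambda$.* Let $y\in\Lambda$. If $y_i\le M$ for all $i\le4$ with $i\ne k$, then $\tau_k(y\wedge u)=\tau_k(y)$. Otherwise $\tau_k(y\wedge u)\ge M$ by (T3). Hence $y\wedge u\in\Lambda$.

By (9), $y\wedge u\in SD\cup\operatorname{int}A=L$. With $\rho$ from Lemma 2.2, the map $y\mapsto\rho(y\wedge u)$ is the required retraction.

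*Step 2. A copy of $Z$ in $\Lambda$.* Consider the linear embedding

$$\gamma(t,\xi)=(t+\sigma(\xi),\ t,\ t+\sigma(\xi),\ t+\sigma(\xi),\ \xi).$$

By (4),

$$c_k\le\varphi_k(c)\qquad\text{for }c\in\gamma(Z),\ k=1,\dots,4. \tag{10}$$

In particular, $\gamma(Z)\subset\Lambda$. The points of $\gamma(K)$ are $\le u$ and have coordinates in $[0,n]$, so $G_3\le11n-5R<0$ at these points. They therefore lie outside $A$, and (9) gives $\gamma(K)\subset SD$.

*Step 3. A map from $\Lambda$ to $\gamma(Z)$.* For $y\in\Lambda$, let $t$ be the least number with $y\le\gamma(t,\xi)$, and put $c=c(y)=\gamma(t,\xi)$. This point depends continuously on $y$, and $y_k=c_k$ for at least one $k\le4$.

We claim that $f(t,\xi)=0$. Otherwise $0<t<1$ and $0<\xi\le\mathbf 1$, so $0<c_k<n$ for all $k$. The sums in (6) then vanish at $y$, and we obtain successively

$$y_1\le\varphi_1(y)\le\varphi_1(c)=c_1-f(t,\xi)<c_1,$$

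$$y_4\le y_1^+<c_4,\qquad y_3\le y_4^+<c_3,\qquad y_2\le y_3^+-\sigma(\xi)<c_2 .$$

This contradicts the choice of $t$. Hence $c(y)\in\gamma(Z)$.

*Step 4. The set $\gamma(Z)$ is a strong deformation retract of $\Lambda$.* Define a continuous map $\Phi$ on $\Lambda$ by leaving $\xi$ unchanged and setting

$$\Phi(y)_k=\min\{\tau_k(y),\ c_k(y)\},\qquad k=1,\dots,4 .$$

Then $y\le\Phi(y)\le c(y)$. Every point $y'$ of the segment $[y,\Phi(y)]$ satisfies $y'_k\le\tau_k(y)\le\tau_k(y')$ by (T1). So this segment lies in $\Lambda$. The map $c$ is constant along it, and the segment reduces to a point if $y\in\gamma(Z)$.

The function $\varphi_k$ depends only on $y_{k+1}$ and $\xi$. If $y_{k+1}=c_{k+1}$, then (10) gives $\tau_k(y)\ge\varphi_k(c)\ge c_k$, and so $\Phi(y)_k=c_k$. Agreement with $c$ therefore spreads by one position round the cycle at each application of $\Phi$. It follows that $\Phi^3(y)=c(y)$. The three consecutive segments give the required deformation.

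By Lemma 4.1 (iii), we can continue this deformation to a strong deformation retraction of $\Lambda$ onto $\gamma(K)$. Restrict it to initial points in $SD$, and compose it with the retraction of Step 1. Since $\gamma(K)\subset SD$, the result is a strong deformation retraction of $SD$ onto $\gamma(K)$. The remaining assertions were proved in subsection 4.1. q.e.d.

**Remark 4.1.** Thm. 4.1 does not depend on our use of $X+\Theta$ in place of $X$. By (8), for $y\le u$ the sets $X\cap(y+\Theta)$ and $A\cap(y+\Theta)$ have the same minimal points. For the set (7), a partly dominating point is therefore strictly dominating for $X$ iff it is so for $X+\Theta$.

## 5. Final remarks.

For a convex tricriteria problem with closed Pareto set, a decision support system can let the user move freely among the partly dominating points. The map $r$ of Thm. 3.1 restores strict dominance continuously, by tightening at most one aspiration level.

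For four criteria, no continuous correction that leaves strictly dominating points unchanged exists in general, because $PD$ is connected and $SD$ need not be. In tie-free problems Thm. 3.2 b) still provides a canonical correction. Example 4.1 shows that it may have to jump, and that small changes in the data need not remove the jump.

Several questions remain open. We have not decided whether the closedness of $P$ is needed for the contractibility of $SD$ in Thm. 3.1. Nor have we shown that the dimension $n-3$ in Thm. 4.1 is the largest possible. In particular, a noncontractible loop occurs in $SD$ with five criteria, and we have not excluded one for a four-criteria problem that is not tie-free. Finally, the results of Sections 3 and 4 extend to simplicial ordering cones by a linear change of coordinates, but the proofs use the lattice operations and do not cover other cones.
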